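# On the rate and the limit distribution of L₁-norm estimators in nonlinear error-in-variables models

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the L₁-norm estimator in the nonlinear functional error-in-variables model, the known rate $\delta_n$, determined by the entropy of the nuisance parameter set, is improved to $n^{-1/2}+\delta_n^2$ under additional regularity conditions. Asymptotic normality follows for $\delta_n=o(n^{-1/4})$, and this threshold is sharp. For ordered design points the rate is $n^{-1/2}$ at every design.

**Key words:** Nonlinear functional relation, L₁-norm, incidental parameters, order restriction, Bahadur representation, change of measure.

**AMS subject classification:** 62F12, 62J02.

## 1 Introduction

In a nonlinear functional relation each observation brings its own unknown design point. Zwanzig (1997) showed that the L₁-norm estimator of the regression parameter remains consistent if the vector of design points ranges over a set of small entropy. For equal weights and fixed model constants, her Theorem 2 states that

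$$P(\|\tilde\beta-\beta^0\|>t)\le \exp(-cnt^2)\qquad\text{for } t\ge C\delta_n. \tag{1}$$

Here $\delta_n$ is the rate at which the design points themselves are estimated. She obtains $\delta_n=(\ln n/n)^{1/3}$ for ordered designs and $\delta_n=n^{-s/(2s+1)}$ for designs of smoothness $s$. We know of no better rate, and of no limit distribution, for this estimator.

Other work on nonlinear error-in-variables models uses different information. Wolter and Fuller (1982) let the error variance tend to zero. Kukush and Zwanzig (2001), Taupin (2001) and Butucea and Taupin (2008) correct the criterion by deconvolution, which requires knowledge of the error distribution. For partly linear regression with a monotone component and observed covariates, Huang (2002) proved asymptotic normality of the least squares estimator.

For the L₁-norm the difficulty is that the score is a sum of signs. Its remainder has been studied most closely in linear panel quantile regression, with one intercept per $T$ observations, so that $\delta_n^2=1/T$. Up to logarithms, uniform bounds give a remainder $\delta_n^{3/2}$ there (Kato, Galvao and Montes-Rojas, 2012). Galvao, Gu and Volgushev (2020) reduced it to $\delta_n^2$, and Chiang and Wu (2026) give the bias explicitly. These proofs use a convex criterion in which the nuisance parameters separate into independent groups. Neither property is available here.

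We prove that (1) holds for $t\ge C(n^{-1/2}+\delta_n^2)$, and we give a linear expansion of $\tilde\beta$ (Theorem 1). The estimator and the entropy condition are those of Zwanzig (1997). We add a regular error density near zero, smoothness of the regression function, and a condition that the design can be moved in the least favourable direction. For ordered designs the last condition is not needed (Theorem 2). Theorem 3 shows that the term $\delta_n^2$ is attained, and that the rate falls back to $\delta_n$ if either of the last two conditions is dropped in general.

Section 2 introduces the model. Section 3 contains the main tool, a change of measure inequality for L₁-minimizers over an arbitrary set. In Section 4 it is used to expand sums of residual signs at the estimator. The theorems follow in Section 5.

## 2 The general setting

We observe

$$y_i=g(\xi_i^0,\beta^0)+\varepsilon_{1i},\qquad x_i=\xi_i^0+\varepsilon_{2i},\qquad i=1,\dots,n. \tag{2}$$

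The unknown parameter is $\theta^0=(\xi^0,\beta^0)\in\Theta=\mathcal X\times\mathcal B$. Fix $K\ge1$. The set $\mathcal X\subset I^n$ is compact, where $I\subset[-K,K]$ is a closed interval. The set $\mathcal B\subset\{\beta\in\mathbb R^p:\|\beta\|\le K\}$ is compact and convex.

Let $w_{ji}>0$ be weights with $\sum_iw_{ji}=1$ for $j=1,2$ and $w_{1i}\le Kw_{2i}$. Put $N=1/\max w_{ji}$ and $|a|^2_{w_j}=\sum_iw_{ji}a_i^2$. For equal weights $N=n$. An L₁-norm estimator is any measurable choice of

$$(\tilde\xi,\tilde\beta)\in\arg\min_{(\xi,\beta)\in\Theta}\ \sum_{i=1}^n \big(w_{1i}|y_i-g(\xi_i,\beta)|+w_{2i}|x_i-\xi_i|\big). \tag{3}$$

We write $k$ for a double index $ji$, and set

$$v_{1i}(\theta)=g(\xi_i,\beta)-g(\xi_i^0,\beta^0),\qquad v_{2i}(\theta)=\xi_i-\xi_i^0. \tag{4}$$

The criterion in (3) is then $M(\theta,\varepsilon)$, where

$$M(\theta,e)=\sum_kw_k|e_k-v_k(\theta)|. \tag{5}$$

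Let $H(u,r)$ be the logarithm of the $u$-covering number of $\{\xi\in\mathcal X:|\xi-\xi^0|_{w_2}\le r\}$ for $|\cdot|_{w_2}$. The following four conditions are assumed throughout.

**E** The $2n$ errors are i.i.d. with law $P_\varepsilon$ and distribution function $F$, and $F(0)=1/2$. On an interval $R_0=[-D,D]$ the law has a density $f$ with $|f(u)-f_0|\le K|u|$, where $f_0>0$.

**L** The function $g$ is $K$-Lipschitz on $I\times\mathcal B$.

**Con** $|g(\xi^0,\beta)-g(\xi^0,\beta^0)|_{w_1}\ge\|\beta-\beta^0\|/K$ for all $\beta\in\mathcal B$.

**Ent** There are $\delta=\delta_n\in(0,1]$ and a nonincreasing function $\chi$, free of $n$ and tending to zero at infinity, such that

$$\int_0^r\sqrt{H(u,r)}\,du\le\chi(r/\delta)\sqrt N\,r^2\qquad\text{for all } r\ge\delta. \tag{6}$$

Condition **Ent** is condition (35) of Zwanzig (1997), read uniformly in $n$, with the model constants held fixed as in her Corollary 1. No moments of the errors are required.

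Put $R_-=(-\infty,-D)$ and $R_+=(D,\infty)$. After decreasing $D$ we may assume that $f_0/2\le f\le2f_0$ on $R_0$ and that $P_\varepsilon(R_\pm)\ge1/4$.

The letters $C,c$ denote positive constants depending only on $K,p,f_0,D,\chi$, and $O(a)$ is a quantity bounded by $Ca$. We use the metric $d(\theta,\theta')^2=|\xi-\xi'|^2_{w_2}+\|\beta-\beta'\|^2$ and write $r(\theta)=d(\theta,\theta^0)$. For $\tau\ge1$ put

$$\delta_\tau^2=\delta^2+\tau/N,\qquad \rho_\tau=\delta_\tau^2+\sqrt{\delta_\tau\tau/N}. \tag{7}$$

Finally, $\sigma_k=\operatorname{sign}\varepsilon_k$ with $\operatorname{sign}0=0$, and $\mathcal U$ is the set of the $2p$ signed coordinate vectors of $\mathbb R^p$.

### 2.1 Ordered designs

For

$$\mathcal X=\{\xi:0\le\xi_1\le\dots\le\xi_n\le1\} \tag{8}$$

one has $H(u,r)\le C/u$ for all weights (van der Vaart and Wellner, 1996, Theorem 2.7.5). Hence **Ent** holds with $\delta=N^{-1/3}$.

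### 2.2 Smooth designs

Let $\mathcal H(A_0,A_1)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,m$ are bounded by $A_0$ and whose $m$-th derivative is $\alpha$-Hölder with constant $A_1$. For known $z_i\in[0,1]$ let

$$\mathcal X=\{(\varphi(z_1),\dots,\varphi(z_n)):\varphi\in\mathcal H(A_0,A_1)\}. \tag{9}$$

With $s=m+\alpha$, the entropy $H(u,r)$ is at most a multiple of $u^{-1/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For $s>1/2$ this gives **Ent** with $\delta=N^{-s/(2s+1)}$.

## 3 A comparison inequality for minimum contrast estimates

Let $\Theta'\subset\Theta$ be a finite set, listed in a fixed order, and let $\pi$ be a nonrandom function on it. Let $\hat\theta(e)$ be the first minimizer of $M(\theta,e)+\pi(\theta)$ over $\Theta'$. Only **E** is used in this section.

The first lemma is a one-sided form of an invariance known for linear regression quantiles (Koenker and Bassett, 1978).

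**Lemma 1** *If $\hat\theta(e)=\theta$ and every $e_k'$ lies between $e_k$ and $v_k(\theta)$, then $\hat\theta(e')=\theta$.*

**Proof:** Passing from $e$ to $e'$ lowers the criterion at $\theta$ by exactly $\sum_kw_k|e_k-e'_k|$. At any other point it lowers the criterion by at most this amount. □

Fix numbers $\lambda_k\in(0,1/8]$. Let $\nu_k$ be the law whose $P_\varepsilon$-density is

$$1+2\lambda_k\ \text{ on }R_0,\qquad 1-2\lambda_k\frac{1/2-P_\varepsilon(R_\pm)}{P_\varepsilon(R_\pm)}\ \text{ on }R_\pm .$$

This density is at least $1-2\lambda_k$, and $\nu_k$ gives mass $1/2$ to each half-line. The function

$$\zeta_k=\frac{1_{R_-}}{\nu_k(R_-)}-\frac{1_{R_+}}{\nu_k(R_+)}$$

has $\nu_k$-mean zero, and $|\zeta_k|\le6$. Put $\nu=\bigotimes_k\nu_k$.

Let $\psi_{k\theta}:\mathbb R\to[-1,1]$ be measurable functions vanishing outside $R_0$. Let $\bar v_k(\theta)$ be the point of $R_0$ nearest to $v_k(\theta)$, and define

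$$\mu_{k\theta}=\int\psi_{k\theta}\,dP_\varepsilon,\qquad \Gamma_{k\theta}=\int_{(-\infty,\bar v_k(\theta)]}(\psi_{k\theta}-\mu_{k\theta})\,dP_\varepsilon-\big(2F(\bar v_k(\theta))-1\big). \tag{10}$$

The integral in $\Gamma_{k\theta}$ is the covariance of $\psi_{k\theta}$ with an indicator. Both terms are therefore at most $1/2$ in absolute value, and $|\Gamma_{k\theta}|\le1$.

**Lemma 2** *With $\hat\theta=\hat\theta(\varepsilon)$,*

$$E\prod_k\Big(1+\lambda_k\big(\psi_{k\hat\theta}(\varepsilon_k)-\mu_{k\hat\theta}\big)\Big)\le E_\nu\exp\sum_k\lambda_k\Big(\Gamma_{k\hat\theta}\,\zeta_k(\varepsilon_k)+11\cdot1\{|v_k(\hat\theta)|>D\}\Big). \tag{11}$$

**Proof:** Consider the probability measures $P_{k\theta}=(1+\lambda_k(\psi_{k\theta}-\mu_{k\theta}))P_\varepsilon$. We construct laws $Q_{k\theta}$ that arise from $P_{k\theta}$ by moving mass towards $v=v_k(\theta)$ without crossing it.

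If $|v|\le D$, put $Q_{k\theta}=(1+\lambda_k\Gamma_{k\theta}\zeta_k)\nu_k$. This is a probability measure, and by (10)

$$Q_{k\theta}(-\infty,v]=F(v)+\lambda_k(2F(v)-1)+\lambda_k\Gamma_{k\theta}=P_{k\theta}(-\infty,v].$$

On $R_0$ we have $Q_{k\theta}=(1+2\lambda_k)P_\varepsilon\ge P_{k\theta}$. On $R_-$ both measures are constant multiples of $P_\varepsilon$. Hence $P_{k\theta}-Q_{k\theta}$ is nonnegative on $R_-$, and its mass there equals the mass of $Q_{k\theta}-P_{k\theta}$ on $[-D,v]$. The same holds for $R_+$ and $(v,D]$. So $Q_{k\theta}$ is obtained by moving mass from $R_-$ to $[-D,v]$ and from $R_+$ to $(v,D]$. Moreover $dQ_{k\theta}/d\nu_k\le\exp(\lambda_k\Gamma_{k\theta}\zeta_k)$.

If $|v|>D$, put $Q_{k\theta}=P_{k\theta}$. Then

$$\frac{dQ_{k\theta}}{d\nu_k}\le\frac{1+2\lambda_k}{1-2\lambda_k}\le \exp(5\lambda_k)\le\exp\big(\lambda_k(\Gamma_{k\theta}\zeta_k+11)\big).$$

Let $P_\theta$ and $Q_\theta$ be the products over $k$. Coupling the coordinates independently and applying Lemma 1 gives $P_\theta(\hat\theta=\theta)\le Q_\theta(\hat\theta=\theta)$. The left side of (11) therefore equals

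$$\sum_{\theta\in\Theta'}P_\theta(\hat\theta=\theta)\le\sum_{\theta\in\Theta'}Q_\theta(\hat\theta=\theta)=E_\nu\prod_k\frac{dQ_{k\hat\theta}}{d\nu_k}(\varepsilon_k). \tag{12}$$

The density bounds now give (11). □

Sums like those in (12) are familiar from universal coding (Shtarkov, 1987). The use of (11) is that $\psi_{k\theta}(\varepsilon_k)$ may be discontinuous in $\theta$, whereas the right side involves only integrals of $\psi_{k\theta}$.

## 4 The L₁-estimator

Call a map $a=(a_k):\Theta\to\mathbb R^{2n}$ *regular* if

$$|a_k(\theta)|\le C,\qquad\sum_kw_k\big(a_k(\theta)-a_k(\theta')\big)^2\le C\,d(\theta,\theta')^2 .$$

By **L** and $w_{1i}\le Kw_{2i}$, the map $v$ is regular. Bounded Lipschitz functions of regular maps, applied coordinatewise, are again regular.

### 4.1 The preliminary rate

This subsection is the argument of van de Geer (1990) and Zwanzig (1997). We include it because it is needed under $\nu$ as well.

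**Lemma 3** *Let $X_k(\cdot)$ be independent centred processes with $X_k(\theta^0)=0$ and $|X_k(\theta)-X_k(\theta')|\le|a_k(\theta)-a_k(\theta')|$, where $a$ is regular. For every $\eta>0$ there is a constant $C_\eta$ such that, for $\tau\ge1$, with probability at least $1-Ce^{-\tau}$,*

$$\Big|\sum_kw_kX_k(\theta)\Big|\le\eta\,r(\theta)^2+C_\eta\delta_\tau^2\qquad\text{for all }\theta\in\Theta. \tag{13}$$

**Proof:** By Hoeffding's inequality $Z=\sum_kw_kX_k$ has sub-Gaussian increments for the metric $CN^{-1/2}d$. With probability at least $1-2e^{-y^2}$, the oscillation of such a process is at most a constant times the sum of its entropy integral and $y$ times the diameter (Vershynin, 2018, Theorem 8.1.6).

For $u\le r$, a ball of radius $r$ in $\mathcal B$ has $u$-entropy at most $p\ln(Cr/u)$. So for $r\ge\delta$ and $y\ge1$, with the same probability,

$$\sup_{r(\theta)\le r}|Z(\theta)|\le C\big(\chi(r/\delta)r^2+yrN^{-1/2}\big).$$

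Apply this with $r_j=2^jL\delta_\tau$ and $y_j=2^j\sqrt\tau$, $j\ge0$. The bound is at most $C(\chi(L)+1/L)r_j^2$, which is below $\eta r_j^2/4$ for a large constant $L$. The exceptional probabilities sum to at most $Ce^{-\tau}$. For a given $\theta$, take the least $j$ with $r(\theta)\le r_j$. □

**Lemma 4** *Let $\varepsilon$ have its original law or the law $\nu$, and let $\tau\ge 1$. With probability at least $1-Ce^{-\tau}$, every $\theta$ with $M(\theta,\varepsilon)\le M(\theta^0,\varepsilon)+1/N$ satisfies $r(\theta)\le C\delta_\tau$.*

**Proof:** In both cases $\varepsilon_k$ has median zero and density at least $f_0/2$ on $R_0$. If $F_k$ is its distribution function, then for $|v|\le C$

$$E(|\varepsilon_k-v|-|\varepsilon_k|)=\int_0^v(2F_k(u)-1)\,du\ge cv^2 .$$

By **Con** and **L**, $\|\beta-\beta^0\|\le C(|v_1(\theta)|_{w_1}+|v_2(\theta)|_{w_2})$. Thus the mean of $M(\theta,\varepsilon)-M(\theta^0,\varepsilon)$ is at least $c\,r(\theta)^2$. Apply Lemma 3 with $\eta=c/2$ to the centred difference. □

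### 4.2 The approximation of sign sums

**Lemma 5** *In the setting of Section 3, let $\theta^0\in\Theta'$ and $|\pi|\le1/(2N)$. Suppose that $\psi_{k\theta}$ is defined for all $\theta\in\Theta$, that $\theta\mapsto(\Gamma_{k\theta})_k$ is regular, and that $|\Gamma_{k\theta^0}|\le C/N$. Write $\psi_k=\psi_{k\hat\theta}(\varepsilon_k)$ and $\mu_k=\mu_{k\hat\theta}$. There is a constant $\lambda_0\in(0,1/8]$ such that, for $0<\lambda\le\lambda_0$ and $\tau\ge1$, with probability at least $1-Ce^{-\tau}$,*

$$\sum_kw_k(\psi_k-\mu_k)\le2\lambda\sum_kw_k(|\psi_k|+|\mu_k|)+C\delta^2+\frac{\tau}{\lambda N}. \tag{14}$$

**Proof:** Take $\lambda_k=\lambda Nw_k\le\lambda$. The exponent on the right of (11) is at most $\lambda NY$, where

$$Y=\sum_kw_k\Gamma_{k\hat\theta}\zeta_k(\varepsilon_k)+11D^{-2}\sum_kw_kv_k(\hat\theta)^2 .$$

Under $\nu$, apply Lemma 4, and apply Lemma 3 with $X_k(\theta)=(\Gamma_{k\theta}-\Gamma_{k\theta^0})\zeta_k(\varepsilon_k)$. This gives

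$$\nu\big(NY>C_1(N\delta^2+\tau)\big)\le Ce^{-\tau}\qquad\text{for all }\tau\ge1,$$

with constants free of $\lambda$ and $\Theta'$. For $\lambda\le\lambda_0=\min\{1/8,1/(2C_1)\}$, integration shows that the right side of (11) is at most $C\exp(C_1\lambda N\delta^2)$. By Markov's inequality, with probability at least $1-Ce^{-\tau}$ under the original law,

$$\sum_k\ln\big(1+\lambda_k(\psi_k-\mu_k)\big)\le C_1\lambda N\delta^2+\tau .$$

Now use $\ln(1+z)\ge z-z^2$ for $|z|\le1/4$, together with $\lambda_k^2\le\lambda^2Nw_k$ and $(\psi_k-\mu_k)^2\le2(|\psi_k|+|\mu_k|)$. Division by $\lambda N$ gives (14). □

The minimizer in (3) need not be unique. For $u\in\mathcal U$, call a minimizer *$u$-extreme* if it maximizes $u^T\beta$ among all minimizers.

**Lemma 6** *Let a list of $\ell\ge1$ regular maps be given, and let $u\in\mathcal U$ and $\tau\ge1$. With probability at least $1-C\ell e^{-\tau}$ there is a $u$-extreme minimizer $\theta^*$ whose residual signs $s_k=\operatorname{sign}(\varepsilon_k-v_k(\theta^*))$ satisfy*

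$$r(\theta^*)\le C\delta_\tau,\qquad\sum_kw_k1\{s_k=0\}\le C\delta_\tau^2, \tag{15}$$

*and, for every map $a$ in the list,*

$$\sum_kw_ka_k(\theta^*)s_k=\sum_kw_ka_k(\theta^0)\big(\sigma_k-2f_0v_k(\theta^*)\big)+O(\rho_\tau). \tag{16}$$

**Proof:** *Step 1: finite sets.* Let $\Theta'$ and $\pi$ be as in Lemma 5, and rescale so that $|a_k|\le1$. Each bound in this step holds outside an event of probability $Ce^{-\tau}$. By Lemma 4, $r(\hat\theta)\le C\delta_\tau$. Hence the indices with $|v_k(\hat\theta)|>D/2$ have total weight $O(\delta_\tau^2)$. For nonnegative $\psi$, (14) with $\lambda=\lambda_0$ gives

$$\sum_kw_k\psi_k\le2\sum_kw_k\mu_k+C\delta_\tau^2. \tag{17}$$

We make three choices of $\psi$. Write $\bar v=\bar v_k(\theta)$, $G_k=F(\bar v)-1/2$ and $B_k(e)=1\{e\le\bar v\}-1\{e\le0\}$.

(i) Let $\psi_{k\theta}(e)=1\{e\in R_0,\ |e-\bar v|\le\kappa\}$ with $\kappa=D/(2N)$. Since $F$ is Lipschitz on $R_0$, $\Gamma_{k\theta}$ is a Lipschitz function of $\bar v$, uniformly in $N$. Also $\mu_{k\theta}$ and $\Gamma_{k\theta^0}$ are $O(1/N)$. So (17) yields

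$$\sum_kw_k1\{|\varepsilon_k-v_k(\hat\theta)|\le\kappa\}\le C\delta_\tau^2. \tag{18}$$

(ii) Let $\psi_{k\theta}=|B_k|$. Then $\mu_{k\theta}=|G_k|\le2f_0|v_k(\theta)|$, and

$$\Gamma_{k\theta}=G_k^+-|G_k|F(\bar v)-2G_k$$

is regular and vanishes at $\theta^0$. By (17) and the Cauchy–Schwarz inequality, $\sum_kw_k(|B_k(\varepsilon_k)|+|G_k|)\le C\delta_\tau$ at $\hat\theta$. (For $\delta_\tau>1$ this is trivial.)

(iii) Let $\psi_{k\theta}=\pm a_k(\theta)B_k$. Then $\mu_{k\theta}=\pm a_k(\theta)G_k$, and

$$\Gamma_{k\theta}=\pm a_k(\theta)\big(G_k^+-G_kF(\bar v)\big)-2G_k$$

is regular and vanishes at $\theta^0$. Apply (14) with $\lambda=\min\{\lambda_0,\sqrt{\tau/(N\delta_\tau)}\}$ and use (ii). At $\hat\theta$ we get

$$\sum_kw_ka_k(\hat\theta)\big(B_k(\varepsilon_k)-G_k\big)=O(\rho_\tau).$$

Almost surely $\operatorname{sign}(\varepsilon_k-v_k(\hat\theta))=\sigma_k-2B_k(\varepsilon_k)$ whenever $|v_k(\hat\theta)|\le D$, because $\Theta'$ is finite. By **E**, $|G_k-f_0v_k|\le Cv_k^2$ for all values of $v_k$. Consequently

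$$\sum_kw_ka_k(\hat\theta)\operatorname{sign}(\varepsilon_k-v_k(\hat\theta))=\sum_kw_ka_k(\hat\theta)\big(\sigma_k-2f_0v_k(\hat\theta)\big)+O(\rho_\tau).$$

On the right, $a_k(\hat\theta)$ can be replaced by $a_k(\theta^0)$ at a cost $O(\delta_\tau^2)$. For the terms with $\sigma_k$ this is Lemma 3, and for those with $v_k$ it is the Cauchy–Schwarz inequality. Thus (16) holds at $\hat\theta$.

*Step 2: passage to $\Theta$.* For integers $l\ge2KN$, let $\hat\theta_l$ be the estimator of Step 1 for a finite $l^{-2}$-net containing $\theta^0$, with $\pi(\theta)=-u^T\beta/l$. Let $\tilde\theta$ be any minimizer over $\Theta$. Since $M(\cdot,\varepsilon)$ is $C$-Lipschitz, comparison with the net point nearest to $\tilde\theta$ gives

$$0\le M(\hat\theta_l,\varepsilon)-M(\tilde\theta,\varepsilon)\le u^T(\hat\beta_l-\tilde\beta)/l+Cl^{-2}.$$

Hence every accumulation point of $(\hat\theta_l)$ is a $u$-extreme minimizer.

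The constants of Step 1 do not depend on $l$. By Fatou's lemma, with probability at least $1-C\ell e^{-\tau}$ all its conclusions hold for infinitely many $l$. Among these $l$ choose a subsequence with $\hat\theta_l\to\theta^*$.

If $s_k\ne0$, the residual sign at $\hat\theta_l$ eventually equals $s_k$. If $s_k=0$, the index $k$ is eventually counted in (18), so these indices have total weight $O(\delta_\tau^2)$. Passing to the limit proves (15) and (16). □

### 4.3 The estimating equations

Let $\theta^*$ be as in Lemma 6. Call a direction $\dot\theta=(\dot\xi,\dot\beta)$ *feasible* if $\theta^*+t\dot\theta\in\Theta$ for all small $t>0$. If $v$ has derivative $\dot v$ in such a direction, the right derivative of $M$ is

$$-\sum_kw_ks_k\dot v_k+\sum_{k:s_k=0}w_k|\dot v_k|\ge0 .$$

By (15),

$$\sum_kw_ks_k\dot v_k\le C\delta_\tau^2\max_k|\dot v_k|. \tag{19}$$

To linearize this inequality we use the following condition.

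**Diff** The function $g$ is differentiable near $I\times\mathcal B$. On $I\times\mathcal B$ its gradient is bounded by $K$ and is $K$-Lipschitz.

Write $g'$ and $\dot g$ for the derivatives in the first and second argument, and $g_i'$, $\dot g_i$ for their values at $(\xi_i^0,\beta^0)$. Put

$$q_i=\frac{w_{1i}w_{2i}}{w_{1i}g_i'^2+w_{2i}},\qquad h_i=\frac{q_ig_i'\dot g_i}{w_{2i}},\qquad J=\sum_iq_i\dot g_i\dot g_i^T,\qquad S=\sum_iq_i\dot g_i(\sigma_{1i}-g_i'\sigma_{2i}). \tag{20}$$

If $w_{1i}=w_{2i}$, then $h_i=h(\xi_i^0)$, where $h=g'\dot g/(1+g'^2)$ is evaluated at $(\cdot,\beta^0)$. This function is bounded and Lipschitz.

**Lemma 7** *Suppose* **Diff**. *If $b\in\mathcal U$ and*

$$a_{1i}(\theta^0)=b^T(\dot g_i-g_i'h_i),\qquad a_{2i}(\theta^0)=-b^Th_i, \tag{21}$$

*then for all $\theta\in\Theta$*

$$\sum_kw_ka_k(\theta^0)\big(\sigma_k-2f_0v_k(\theta)\big)=b^T\big(S-2f_0J(\beta-\beta^0)\big)+O(r(\theta)^2). \tag{22}$$

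*Moreover, for $\beta\in\mathcal B$ and $\tau\ge1$,*

$$(\beta-\beta^0)^TJ(\beta-\beta^0)\ge c\|\beta-\beta^0\|^2,\qquad P\big(\|S\|>C\sqrt{\tau/N}\big)\le Ce^{-\tau}. \tag{23}$$

**Proof:** We have $w_{1i}(\dot g_i-g_i'h_i)=q_i\dot g_i$, $w_{2i}h_i=q_ig_i'\dot g_i$ and $cw_{1i}\le q_i\le w_{1i}$. Taylor's formula gives

$$v_{1i}-g_i'v_{2i}=\dot g_i^T(\beta-\beta^0)+O\big((\xi_i-\xi_i^0)^2+\|\beta-\beta^0\|^2\big),$$

and (22) follows. For the first part of (23), apply **Con** at $\beta^0+t(\beta-\beta^0)$ and let $t\downarrow0$. The second part is Hoeffding's inequality. □

## 5 The rate and the limit distribution of the L₁-estimators

### 5.1 General nuisance parameter sets

The vectors $-h_i$ give the least favourable direction for the design. We require that this direction extends to a field of feasible directions.

**Dir** The ball of radius $1/K$ around $\beta^0$ lies in $\mathcal B$. For each $b\in\mathcal U$ there is a map $\phi^b:\mathcal X\to[-K,K]^n$, $K$-Lipschitz for $|\cdot|_{w_2}$, with $\phi^b_i(\xi^0)=-b^Th_i$. For every $\xi\in\mathcal X$, the point $\xi+t\phi^b(\xi)$ lies in $\mathcal X$ for all small $t>0$.

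**Theorem 1** *Suppose* **E**, **L**, **Con**, **Ent**, **Diff** *and* **Dir**. *For every $\tau\ge1$, with probability at least $1-Ce^{-\tau}$, all minimizers in (3) satisfy*

$$\big\|\tilde\beta-\beta^0-(2f_0J)^{-1}S\big\|\le C\Big(\delta_\tau^2+\sqrt{\delta_\tau\tau/N}\Big). \tag{24}$$

*Furthermore*

$$P(\|\tilde\beta-\beta^0\|>t)\le\exp(-cNt^2)\qquad\text{for all }t\ge C\big(N^{-1/2}+\delta^2\big). \tag{25}$$

*If the weights are equal and $n^{1/4}\delta_n\to0$, then*

$$2f_0\sqrt n\,J^{1/2}(\tilde\beta-\beta^0)\xrightarrow{d}\mathcal N(0,I_p). \tag{26}$$

**Proof:** For $b\in\mathcal U$, the direction $(\phi^b(\xi),\,b+K(\beta^0-\beta))$ is feasible at every $\theta$, by **Dir** and the convexity of $\mathcal B$. The derivative of $v$ in this direction is

$$a_{1i}(\theta)=g'(\xi_i,\beta)\phi_i^b(\xi)+\dot g(\xi_i,\beta)^T\big(b+K(\beta^0-\beta)\big),\qquad a_{2i}(\theta)=\phi_i^b(\xi).$$

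These $2p$ maps are regular and satisfy (21). Apply Lemma 6 to them. By (19), (16) and (22),

$$b^T\big(S-2f_0J(\beta^*-\beta^0)\big)\le C\rho_\tau\qquad\text{for all }b\in\mathcal U.$$

Since $\beta^0$ is an interior point, (23) gives $J\ge cI_p$. Hence (24) holds for $\beta^*$. Every minimizer satisfies $u^T\tilde\beta\le u^T\beta^*$, so letting $u$ run through $\mathcal U$ proves (24) for all of them.

For $1\le\tau\le N$ we have $\rho_\tau\le C(\delta^2+\sqrt{\tau/N})$. By (23) and (24), a bound of this form holds for $\|\tilde\beta-\beta^0\|$ with probability at least $1-Ce^{-\tau}$. In (25) only $t\le2K$ needs proof. Take $\tau=c_1Nt^2$ with $c_1$ small. If the constant in the threshold for $t$ is large enough, then $\tau\ge1$, the bound is at most $t$, and $Ce^{-\tau}\le e^{-\tau/2}$.

For equal weights, $\sqrt nS$ is a normalized sum of bounded independent centred vectors, with covariance $J$. By (24) the remainder is $o_P(n^{-1/2})$, and Lindeberg's theorem gives (26). □

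For Laplace errors, $4f_0^2nJ$ is the Fisher information at $b=0$ along the path $\xi_i=\xi_i^0-b^Th_i$, $\beta=\beta^0+b$. Whenever this path lies in $\Theta$ for small $b$, the covariance in (26) is thus the information bound of a parametric submodel.

**Corollary 1** *Suppose* **E**, **L**, **Con**, **Diff**, *equal weights, and a fixed $\beta^0$ in the interior of $\mathcal B$. Then (25) holds for all $t\ge Cn^{-1/2}$, and (26) holds, in each of the following cases. The constants may also depend on the quantities named.*

*i) $\mathcal X$ is the set (9) with $m+\alpha>1/2$, $g$ is $m+2$ times continuously differentiable, and $\xi_i^0=\varphi^0(z_i)$ with $\varphi^0\in\mathcal H(A_0',A_1')$, $A_0'<A_0$, $A_1'<A_1$.*

*ii) $\mathcal X$ is the set (8), or the nonconvex set of unimodal vectors in $[0,1]^n$, and all $\xi^0_i$ lie in $[\kappa,1-\kappa]$ for a fixed $\kappa>0$. In this case the remainder in (24) is $O_P(n^{-2/3})$.*

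**Proof:** i) The composition $h\circ\varphi^0$ has bounded Hölder norm of order $m+\alpha$. So for some fixed $t_0>0$, the points $(\xi_i^0-t_0b^Th_i)_i$, $b\in\mathcal U$, belong to $\mathcal X$. By convexity,

$$\phi_i^b(\xi)=(\xi_i^0-\xi_i)/t_0-b^Th_i$$

satisfies **Dir**. This choice of path follows Shen (1997). Since $s>1/2$, we have $\delta_n=o(n^{-1/4})$.

ii) A unimodal vector is the minimum of a nondecreasing and a nonincreasing one. Hence $H(u,r)\le C/u$ and $\delta_n=n^{-1/3}$ for both sets. Put $\phi_i^b(\xi)=\phi(\xi_i)$, where

$$\phi(z)=-b^Th(z)\min\{1,\,z/\kappa,\,(1-z)/\kappa\}.$$

For small $t$, the map $z\mapsto z+t\phi(z)$ is an increasing bijection of $[0,1]$. It therefore preserves both sets, and **Dir** holds. □

### 5.2 Ordered designs

For the set (8), **Dir** can fail when design points lie at or near the endpoints. The parametric rate holds nevertheless. The design may have ties and jumps, and $\beta^0$ may be a boundary point of $\mathcal B$.

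**Theorem 2** *Let $\mathcal X$ be the set (8) and let $w_{1i}=w_{2i}=w_i$. Suppose* **E**, **L**, **Con** *and* **Diff**. *Then*

$$P(\|\tilde\beta-\beta^0\|>t)\le\exp(-cNt^2)\qquad\text{for all }t\ge CN^{-1/2}. \tag{27}$$

*Suppose in addition that the weights are equal, that $\beta^0$ is a fixed interior point of $\mathcal B$, and that only $o(n)$ of the $\xi_i^0$ lie outside $[n^{-1/4},1-n^{-1/4}]$. Then (26) holds.*

**Proof:** By a segment we mean an initial or final segment $A$ of $\{1,\dots,n\}$, and $w(A)$ is its weight. For each integer $j\in[0,N]$, select the shortest initial and the shortest final segment of weight at least $j/N$. Every segment differs from a selected one by weight at most $1/N$.

Apply Lemma 6, with $\tau'=\tau+\ln(2N+2+2p)$ in place of $\tau$, to the regular maps

$$a_{1i}=b^T\big(\dot g(\xi_i,\beta)-g'(\xi_i,\beta)h(\xi_i)\big),\quad a_{2i}=-b^Th(\xi_i)\qquad(b\in\mathcal U),$$

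$$a_{1i}=g'(\xi_i,\beta)1_A(i),\quad a_{2i}=1_A(i)\qquad(A\text{ selected}).$$

The exceptional probability is $Ce^{-\tau}$. Write $\rho=\rho_{\tau'}$ and $\Delta=\beta^*-\beta^0$, and put

$$\omega_i=g'(\xi_i^*,\beta^*)s_{1i}+s_{2i},\qquad U_A=\sum_{i\in A}w_i\omega_i,\qquad W_A=\sum_{i\in A}w_i(g_i'\sigma_{1i}+\sigma_{2i}).$$

By (22), the first family of maps gives

$$V:=\sum_iw_i\big(\dot g(\xi_i^*,\beta^*)s_{1i}-h(\xi_i^*)\omega_i\big)=S-2f_0J\Delta+O(\rho). \tag{28}$$

By Taylor's formula and the Lipschitz property of $h$, the second family gives

$$U_A=W_A-2f_0\sum_{i\in A}w_i(1+g_i'^2)\big(h(\xi_i^*)^T\Delta+\xi_i^*-\xi_i^0\big)+O(\rho). \tag{29}$$

All summands are $O(w_i)$, so (29) extends to every segment. In particular it holds for the random segments $A_0=\{i:\xi_i^*=0\}$ and $A_1=\{i:\xi_i^*=1\}$.

As in isotonic least squares (compare Huang, 2002), we perturb the fit by a function of itself. The direction

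$$\dot\xi_i=-b^Th(\xi_i^*)1\{0<\xi_i^*<1\}$$

preserves ties and leaves the endpoints fixed, so it is feasible for every $b\in\mathbb R^p$. If $\dot\beta=b$ is also feasible, (19) gives

$$b^T\big(V+h(0)U_{A_0}+h(1)U_{A_1}\big)\le C\rho\|b\|. \tag{30}$$

The directions $(1_{A_0},0)$ and $(-1_{A_1},0)$ are feasible too. Thus $U_{A_0}\le C\rho$ and $U_{A_1}\ge-C\rho$. For the opposite bounds use (29), noting that $\xi_i^*-\xi_i^0$ is nonpositive on $A_0$ and nonnegative on $A_1$. With $\gamma_j=h(j)^T\Delta$ we obtain

$$\begin{aligned}-|W_{A_0}|-Cw(A_0)\gamma_0^+-C\rho&\le U_{A_0}\le C\rho,\\ -C\rho&\le U_{A_1}\le|W_{A_1}|+Cw(A_1)\gamma_1^-+C\rho.\end{aligned} \tag{31}$$

Whatever the sign of $\gamma_j$, it follows that

$$\gamma_jU_{A_j}\le C\|\Delta\|(|W_{A_j}|+\rho),\qquad j=0,1.$$

Take $b=-\Delta$ in (30), which is feasible by convexity. Using (28) and (23) we get

$$\|\Delta\|\le C\big(\|S\|+\max_A|W_A|+\rho\big). \tag{32}$$

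By the maximal form of Hoeffding's inequality, $\max_A|W_A|\le C\sqrt{\tau/N}$ with probability at least $1-Ce^{-\tau}$. Since $\delta=N^{-1/3}$, for $1\le\tau\le N$ we also have

$$\rho\le\delta^2+\tau'/N+\sqrt{\delta\tau'/N}+(\tau'/N)^{3/4}\le C\sqrt{\tau/N}.$$

Letting $u$ run through $\mathcal U$, we obtain (27) in the same way as (25).

For the second assertion take $\tau=\ln n$. Then $\rho=o(n^{-1/2})$ and $r(\theta^*)\le Cn^{-1/3}$, and (32) gives $\Delta=O_P(n^{-1/2})$. The condition on the design implies

$$w(A_0\cup A_1)\le o(1)+n^{1/2}r(\theta^*)^2\le\epsilon_n$$

for a nonrandom sequence $\epsilon_n\to0$. By Kolmogorov's inequality, $\max_{w(A)\le\epsilon_n}|W_A|=o_P(n^{-1/2})$. Hence (31) gives $U_{A_j}=o_P(n^{-1/2})$.

For large $n$ the point $\beta^*$ is interior, so (30) holds for all $b\in\mathcal U$. With (28) this yields $\Delta=(2f_0J)^{-1}S+o_P(n^{-1/2})$. The passage to all minimizers and to (26) is as in Theorem 1. □

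### 5.3 The sharpness of the results

Let the weights be equal and the errors uniform on $[-1,1]$, so that $2f_0=1$. Let $n=mT$, and let $\mathcal X$ consist of the vectors in $I^n$ that are constant on each of $m$ consecutive blocks of length $T$. Take

$$\mathcal B=[-1,1],\qquad g(\xi,\beta)=\beta+\varphi(\xi),\qquad\theta^0=0,$$

where $0\in I\subset[-1,1]$, $\varphi(0)=0$, and $\varphi$ is 1-Lipschitz on $I$.

Here $H(u,r)\le m\ln(3r/u)$ for $u\le r$. So **E**, **L**, **Con** and **Ent** hold with $\delta=T^{-1/2}$ and with constants that do not depend on $I$ or $\varphi$.

**Theorem 3** *Let $\delta\to0$ and $n\delta^3\to\infty$. There are constants $A\ge1$ and $c>0$ such that the following inequalities hold with probability tending to one.*

*i) For $I=[-1/(2A),1/(2A)]$ and $\varphi(\xi)=A\xi^2$, where* **Diff** *and* **Dir** *hold, $\tilde\beta-\beta^0-(2f_0J)^{-1}S\le-\delta^2$.*

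*ii) For $I=[-1,1]$ and $\varphi(\xi)=|\xi|$, where* **Diff** *fails, $\tilde\beta-\beta^0\le-c\delta$.*

*iii) For $I=[0,1]$ and $\varphi(\xi)=\xi$, where only* **Dir** *fails, $\tilde\beta-\beta^0\le-c\delta$.*

**Proof:** Apply Lemma 6 with $u=1$, $\tau=n\delta^3$, $a_{1i}=1$ and $a_{2i}=0$. Then $\rho_\tau\le4\delta^2$, $r(\theta^*)\le C\delta$ and $\tilde\beta\le\beta^*$. Using (19) in the directions $(0,\pm1)$ gives

$$\beta^*=\bar\sigma-\frac1n\sum_i\varphi(\xi_i^*)+O(\delta^2),\qquad\bar\sigma=\frac1n\sum_i\sigma_{1i}. \tag{33}$$

The constant does not depend on $A$, because Lemma 6 does not use **Diff**. We claim that, with probability tending to one,

$$\frac1n\sum_i|\xi_i^*|\ge c_1\delta, \tag{34}$$

where $c_1>0$ is also free of $A$.

For block $j$, let $Z_{1j}$ and $Z_{2j}$ be $\delta$ times the sums of $\sigma_{1i}$ and of $\sigma_{2i}$ over that block. They have variance one and fourth moment at most three, so $EZ_{2j}^+\ge1/(2\sqrt3)>1/4$. We use the elementary inequality

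$$0\le|e-v|-|e|+v\operatorname{sign}e\le2|v|\,1\{|e|\le|v|\}. \tag{35}$$

Put $\eta=1/32$. Let $\theta'$ have $\beta'=0$ and design value $\eta\delta\,1\{Z_{2j}>0\}$ on block $j$. For large $n$ it belongs to $\Theta$.

By the upper bound in (35), $n(M(\theta',\varepsilon)-M(\theta^0,\varepsilon))$ is at most $\sum_jY_j$, where

$$Y_j=-\eta Z_{2j}^+-\frac{\varphi(\eta\delta)}{\delta}1\{Z_{2j}>0\}Z_{1j}+2\eta\delta\,\#\{k\text{ in block }j:|\varepsilon_k|\le\eta\delta\}.$$

The $Y_j$ are independent with bounded variances, and $EY_j\le-\eta/4+4\eta^2=-1/256$. Since $m\to\infty$, with probability tending to one

$$n\big(M(\theta^*,\varepsilon)-M(\theta^0,\varepsilon)\big)\le-m/300 .$$

Let $\delta u_j$ be the value of $|\xi_i^*|$ on block $j$, and put $Z_j=|Z_{1j}|+|Z_{2j}|$. The lower bound in (35) gives

$$m/300\le n|\beta^*\bar\sigma|+\sum_ju_jZ_j .$$

The first term on the right is $O_P(\sqrt m)$. Further, $\sum_ju_j^2\le n\,r(\theta^*)^2\le Cm$. By Chebyshev's inequality, $\sum_jZ_j^4\le Cm$ with probability tending to one. Since

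$$\Big(\sum_ju_jZ_j\Big)^4\le\Big(\sum_ju_j\Big)^2\sum_ju_j^2\sum_jZ_j^4,$$

we get $\sum_ju_j\ge c_1m$, which is (34).

In case i) we have $h_i=0$, so **Dir** holds with $\phi^b=0$. Also $J=1$ and $S=\bar\sigma$. By (33) and (34), $\beta^*-S\le-(Ac_1^2-C)\delta^2$, and it suffices to take $A$ large.

In cases ii) and iii), $\varphi(\xi_i^*)=|\xi_i^*|$ and $\bar\sigma=o_P(\delta)$. So (33) and (34) give the assertion. □

By i), the centred limit (26) can fail as soon as $n^{1/4}\delta_n$ stays away from zero, and the error can be of exact order $\delta_n^2$ when $n^{1/4}\delta_n\to\infty$. By ii) and iii), the rate $\delta_n$ in (1) cannot be improved under the assumptions of Zwanzig (1997) alone.
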